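# Factorizable level correlations and the range of the level interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite level sequences that have determinantal or Pfaffian correlation functions, with a locally bounded kernel, and are also Gibbs states of a pair interaction $V(s)$ which is continuous for $s\ne0$ and vanishes at infinity. We prove that a tail $V\sim As^{-\gamma}$ requires $\gamma\ge2$. This excludes the factorizable gas with $\gamma<1$ suggested for the mobility edge by Kravtsov, Lerner, Altshuler and Aronov. If $|V|$ is convex at large $s$, then either $V$ decays exponentially or it equals Gaudin's interaction $\ln(1+a^2/s^2)$ at all distances. If, in addition, the gas is repulsive, stationary and free of external fields, its number variance grows at least linearly.

&nbsp;

Wigner–Dyson statistics has two exact descriptions [1]. The levels form a classical gas with a logarithmic pair interaction, and their correlation functions factorize into determinants or Pfaffians of one kernel. It is natural to ask which other level statistics have both properties.

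For the Anderson transition this question goes back to Kravtsov, Lerner, Altshuler and Aronov [2]. They argued that at the mobility edge the number $N$ of levels in an interval obeys

$$\langle(\delta N)^2\rangle\propto\langle N\rangle^\gamma,\qquad \gamma<1. \tag{1}$$

They associated with this law a gas having Wigner–Dyson repulsion at short distances and the tail [2,3]

$$V(s)\sim As^{-\gamma},\qquad s\to\infty. \tag{2}$$

Their closing suggestion was that this gas would give the complete critical statistics if the higher correlation functions factorize as they do for random matrices.

Later physical arguments and simulations indicate that the true critical variance is linear [4]. They do not decide whether a statistics of the proposed kind exists, and each of its two properties is compatible with Eq. (1). Boursier proved this law for the circular Riesz gas [5], whose infinite-volume Gibbs description is due to Dereudre and Vasseur [6]. The same law holds for certain determinantal processes whose Fermi sea consists of infinitely many intervals [7].

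Less is known about the two properties together. Gaudin's gas [8] has both. Broad classes of determinantal processes are Gibbs states with many-body interactions [9], and there is an example in which pair terms do not suffice [10]. Pfaffian kernels have recently been excluded for some $p$-adic log-gases [11]. We know of no earlier result restricting the decay of the interaction. Here we find the slowest power-law decay that is allowed and show that, among convex tails, only Gaudin's interaction attains it.

A level sequence will be a random, locally finite, almost surely infinite set $\xi\subset\mathbb R$. We call it *factorizable* if its correlation functions are

$$\rho(S)={\rm Pf}\,[K(x,y)]_{x,y\in S} \tag{3}$$

for almost all finite sets $S$, with a locally bounded complex $2\times2$ kernel $K(x,y)=-K(y,x)^{\mathsf T}$. This includes determinants and all three Dyson classes. The kernel need not be smooth, Hermitian or translation invariant.

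We call the sequence *pairwise* if, for every bounded interval $I$, the density of finding exactly the levels $S$ in $I$, given those outside, is

$$c_{|S|}\,B(S)\prod_{x\in S}w(x),\qquad B(S)=\prod_{\{x,y\}\subset S}f(x-y),\qquad f=e^{-V}. \tag{4}$$

Here $V$ is even, finite and continuous for $s\ne0$, and it includes the inverse temperature. The numbers $c_n\ge0$ and the function $w>0$ may depend on $I$ and, in any measurable way, on the outside levels. Thus Eq. (4) covers canonical and grand canonical states, including the neutralized states of Ref. [6].

**Theorem.** *Let a level sequence be factorizable and pairwise, with $V(s)\to0$ as $s\to\infty$.*

*(I) If Eq. (2) holds with $A\neq0$ and $\gamma>0$, then $\gamma$ is an even integer. In particular $\gamma\ge2$.*

*(II) If $|V|$ is convex for large $s$, then either $|V(s)|\le e^{-cs}$ for some $c>0$ and all large $s$, or for some $a>0$*

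$$V(s)=\ln\left(1+a^2/s^2\right)\qquad\text{for all }s\ne0. \tag{5}$$

*(III) Let $V\ge0$ be convex for large $s$. Let the sequence be stationary with unit density, and let $w$ be the field of the outside levels, $w(x)/w(x')=\prod_{y\in\xi\setminus I}f(x-y)/f(x'-y)$. Then there is $\chi>0$ such that, for all bounded intervals,*

$$\langle(\delta N)^2\rangle\ge\chi\langle N\rangle. \tag{6}$$

By (I), the gas of Ref. [2] is not factorizable at any temperature, whatever its short-distance repulsion. The main result is (II): a convex tail that is slower than exponential fixes the interaction at all distances. For example, the gases $V=(\beta/2)\ln(1+a^2/s^2)$ [12] are not factorizable for $\beta=1$ or $4$.

Both alternatives in (II) occur. By Cauchy's identity, $B(S)=\det[ia/(x-y+ia)]$ for Eq. (5), and $B(S)=\det[1/\cosh(x-y)]$ for $f=\tanh^2s$. The thermodynamic limits of these gases are determinantal Gibbs states [8,9]. In particular the bound $\gamma\ge2$ is attained. Gaudin's gas at unit density has $\langle(\delta N)^2\rangle/\langle N\rangle\to(1-e^{-2\pi a})/(2\pi a)$, so $\chi$ has no universal positive lower bound.

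&nbsp;

Before studying the interaction we turn factorization into a condition on finitely many points. A *weight* is a function on the subsets of a finite set $X$ of sites. Let $\mathcal P(X)$ be the Zariski closure of the weights $W(S)=c\,{\rm Pf}L_S$. Here $c\in\mathbb C$, $L$ is a complex antisymmetric matrix of $2\times2$ blocks indexed by $X$, and $L_S$ is its restriction to $S$. The set $\mathcal P(X)$ is closed under limits, and for $|X|=m$

$$\dim\mathcal P(X)\le1+m(2m-1)\le2m^2. \tag{7}$$

It has the following symmetry, whose analogue for principal minors is well known [13].

**(a)** *At any site $x$, the pair $W(S),\,W(S\cup x)$ may be replaced by two linear combinations of its members, with coefficients independent of $S\not\ni x$, without leaving $\mathcal P$.*

Let $L'$ be the restriction of $L$ to $X\setminus x$. Let $dJ$ be the diagonal block at $x$, where $J$ is the standard antisymmetric $2\times2$ matrix. The Schur complement of this block is $L'+M/d$, with $M$ of rank at most two. Hence ${\rm Pf}(L'+tM)_S=P_0(S)+tP_1(S)$, and the pair in question is $c\,(P_0,\;dP_0+P_1)$. Replace $L'$ by $L'+tM$, and multiply by $u$ one of the two columns coupling $x$ to the other sites, together with the corresponding row. The pair becomes

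$$c\,\big(P_0+tP_1,\;\;d(P_0+tP_1)+uP_1\big).$$

As $c,d,t,u$ vary, this gives a dense set of pairs of linear combinations of $P_0,P_1$. Taking closures proves (a).

In particular we may multiply a weight by one-site factors. We may also *contract* a site with a pair $(a,b)$, that is, pass to the weight $aW(S)+bW(S\cup x)$ on $X\setminus x$.

**(b)** *Under the common hypotheses of the theorem, $B\in\mathcal P(X)$ for every finite $X\subset\mathbb R$.*

Hadamard's inequality and Eq. (3) give $\langle3^N\rangle<\infty$ in any bounded interval $\Lambda$. So the density of finding exactly $S$ in $\Lambda$ is given, for almost every $S$, by the absolutely convergent series

$$j_\Lambda(S)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\Lambda^k}\rho(S\cup\{y_1,\dots,y_k\})\,dy. \tag{8}$$

Add $n$ independent uniform points of $\Lambda$ to $X$, and contract each of them in the weight $\rho$ with $(1,-|\Lambda|/n)$. By the law of large numbers for $U$-statistics, the sum of the terms containing $k$ added points converges in $L^1$ to the $k$th term of Eq. (8). Its $L^1$ norm is at most the modulus of that term. Thus $j_\Lambda\in\mathcal P(X)$ for almost every $X\subset\Lambda$.

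For $I\subset\Lambda$, conditioning on the levels in $\Lambda\setminus I$ contracts their sites with $(0,1)$ and changes the normalization. As $\Lambda\uparrow\mathbb R$, the conditional densities tend to Eq. (4) by martingale convergence. After removing the factors $w$ we find that, almost surely, $c_{|S|}B(S)\in\mathcal P(X)$ for almost every $X\subset I$. By continuity this holds for every $X\subset I$.

It remains to remove $c_n$. Fix a typical $\xi$ and a sequence of intervals increasing to $\mathbb R$. Let $I\subset I'$ be two of them, containing $N\ge1$ and $N'$ levels. Conditioning Eq. (4) for $I'$ on the levels in $I'\setminus I$ must reproduce Eq. (4) for $I$. In the sector $|S|=N$, where $c_N>0$, this makes the two one-body factors proportional. Therefore $c_{N+j}$ and $c'_{N'+j}$ agree for $j\ge-N$, up to a positive geometric progression in $j$. There is then one sequence $(C_j)_{j\in\mathbb Z}$, with $C_0>0$, such that $c_n$ may be replaced by $C_{n-N}$ in each of these intervals. Since $N\to\infty$ and occupied sites can be added,

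$$C_{|S|+j}\,B(S)\in\mathcal P(X)\qquad\text{for all }j\in\mathbb Z\text{ and all finite }X. \tag{9}$$

Now add sites far from $X$ and from one another, use $f\to1$, and contract them. Every complex polynomial is a product of linear factors, so this produces any finite linear combination of the weights (9). The Laurent polynomials $\sum p_k\zeta^k$ with $\sum_kp_kC_{j+k}=0$ for all $j$ form a proper ideal, and hence have a common zero $\zeta_0\ne0$. By duality, $(1,\zeta_0,\dots,\zeta_0^m)$ lies in the span of the vectors $(C_j,\dots,C_{j+m})$. Thus $\zeta_0^{|S|}B(S)\in\mathcal P(X)$, which proves (b).

&nbsp;

We now derive from Eq. (7) a test that can be applied to the tail of $V$. Divide the sites into $m$ *sources* $x_i$ and any number of disjoint groups $Y_j$, the *probes*. Contracting the sites of $Y_j$ applies to a function $h$ of the occupied subset $T_j\subset Y_j$ a functional of the form

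$$h\mapsto\sum_{T\subset Y_j}B(T)\,h(T)\prod_{y\in T}b_y\prod_{y\in Y_j\setminus T}a_y .$$

Take two such functionals with $\ell_j^0(1)=1$ and $\ell_j(1)=0$ that differ at one site only, so that their linear combinations have the same form. Let $U_{jl}$ be the interaction energy of $T_j$ with $T_l$, and $E_{ij}$ that of $x_i$ with $T_j$. For nonzero numbers $\theta,\epsilon_i$ and a set $S$ of sources, put

$$\Phi_S(z)=\bigotimes_j\Big(\ell_j^0+\frac{z_j}{\theta}\ell_j\Big)\bigg[e^{-\sum_{j<l}U_{jl}}\prod_{i\in S}\frac{\theta}{\epsilon_i}\Big(1-e^{-\sum_jE_{ij}}\Big)\bigg]. \tag{10}$$

By (a) and (b), the vector $(\Phi_S)$ is the image of an $m$-site weight in $\mathcal P$ under a linear map independent of $z$. This map is division by $B(S)$ followed by a change of basis at each source. Hence the Jacobian of $z\mapsto\Phi$ has rank at most $2m^2$, however many probes there are. The rank bound survives limits, so sources are allowed to coincide.

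Consider a sequence of configurations with

$$E_{ij}=O(\epsilon_i),\qquad U_{jl}=O(\epsilon),\qquad|\epsilon_i|\le\epsilon,\qquad \epsilon/\theta^2\to0,\qquad\theta\to0^+ ,$$

and $\ell_j(E_{ij})/\epsilon_i\to\kappa_{ij}$. For the moment let each probe be one site, with $\ell^0_jh=h(\emptyset)$ and $\ell_jh=h(Y_j)-h(\emptyset)$.

Expand the exponentials in Eq. (10), drawing a line for each factor $E_{ij}/\epsilon_i$ or $U_{jl}/\epsilon$. Every source in $S$ carries at least one line. A diagram with $p$ lines of the first kind and $q$ of the second has a prefactor of modulus at most

$$\theta^{\,p+2q}\,(\epsilon/\theta)^{p-|S|}\,(\epsilon/\theta^2)^q. \tag{11}$$

Assign one factor $\theta$ to each of the $p+2q$ line ends at the probes. A probe with $d$ ends that carries $\ell_j^0$ then contributes $O(\theta^d)$. If it carries $\ell_j/\theta$, it contributes zero for $d=0$ and $O(\theta^{d-1})$ otherwise. The Taylor remainder of sufficiently high order tends to zero, because the norms of the functionals are bounded by a fixed power of $1/\epsilon$. The surviving diagrams match the sources in $S$ one-to-one with the probes carrying $\ell_j$. In commuting variables $t_i$ with $t_i^2=0$, this says that

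$$\sum_S\Phi_S(z)\prod_{i\in S}t_i\;\longrightarrow\;\prod_j(1+z_j\varphi_j),\qquad\varphi_j=\sum_i\kappa_{ij}t_i . \tag{12}$$

The right side is invertible. The rank bound therefore shows that the elements $z_j\varphi_j/(1+z_j\varphi_j)$ span at most $2m^2$ dimensions. Their coefficients are $(-1)^{|S|-1}|S|!\prod_{i\in S}z_j\kappa_{ij}$, so

$${\rm rank}\Big[\prod_{i\in S}z_j\kappa_{ij}\Big]_{S\neq\emptyset,\;j}\le2m^2. \tag{13}$$

Associate with each source the function $g=z\kappa$ of the complex number $z$ and of the probe.

**(c)** *Suppose Eq. (13) holds for all finite selections, with repetition, from given families of sources and probes. Let $g_0,g_1$ be two source functions and $h_1,\dots,h_9$ nine products of source functions. Then $\sum_\nu P_\nu(g_0,g_1)h_\nu\equiv0$ for some polynomials $P_\nu$, not all zero.*

Otherwise take $r$ copies of each of the first two sources, and the fixed number $m_0$ of sources needed for the $h_\nu$. The functions $g_0^ig_1^jh_\nu$ with $1\le i,j\le r$ are linearly independent. Equation (13) gives $9r^2\le2(2r+m_0)^2$, which is false for large $r$.

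&nbsp;

Part (I) follows quickly. Call $v$ a *scaling limit* if $V(Rt)/V(R)\to v(t)$, locally uniformly in $t>0$, along some sequence $R\to\infty$. Place sources at $Rx_i$ and single-site probes at $Ry_j$, with $\epsilon_i=V(R)$ and $\epsilon=|V(R)|$. Equation (13) holds for distinct probes, and by continuity also for repeated ones. So (c) applies to the functions

$$g_x=z\,v(|y-x|). \tag{14}$$

**(d)** *If $t^{-\gamma}$ is a scaling limit and $\gamma>0$, then $\gamma$ is an even integer.*

Take sources at $0,1,\dots,10$. By (c) there is a nontrivial relation $\sum_{\nu=2}^{10}P_\nu(g_0,g_1)g_\nu=0$. Continue it in $y$ from just right of $\nu$ to just left of $\nu$ through the upper half-plane. All the functions return to their true values except $g_\nu$, which acquires the factor $e^{-i\pi\gamma}$. If this factor is not $1$, subtraction gives $P_\nu(g_0,g_1)=0$ on an interval of $y$. Since $z$ is free and $g_0/g_1$ is not constant, $P_\nu=0$. This holds for every $\nu$, a contradiction. Thus (d) and (I) are proved.

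For (II) we must also exclude slowly varying tails. We use singular points of Pfaffian hypersurfaces, in the spirit of von zur Gathen's argument for determinants [14].

**(e)** *The constant $1$ is not a scaling limit.*

If it were, we could place twelve sites so that $f=1-V(R)(1+o(1))$ for every pair. At each site replace $W(S\cup x)$ by $[W(S\cup x)-W(S)]/\sqrt{-V(R)}$. Then $B$ becomes a sum over graphs on $S$ without isolated vertices, and only perfect matchings survive in the limit. Their number is $\langle G^{|S|}\rangle$, where $G$ is a standard Gaussian variable. Contracting six sites gives $\langle G^{|S|}Q(G)\rangle$ for any polynomial $Q$ of degree at most six. The Gaussian moment matrix is invertible, so every six-site weight depending only on $|S|$ would belong to $\mathcal P$.

However, every six-site weight in $\mathcal P$ is *degenerate*: there are nonzero pairs $(a_i,b_i)$ such that contracting any five sites with them gives zero. Degeneracy is a Zariski closed condition [15], so it suffices to check it for an open set of matrices $L$. Contracting all sites with $(t_i,1)$ gives ${\rm Pf}(L+\bigoplus t_iJ)$. If this $12\times12$ matrix has rank $8$, it remains singular when any one $t_i$ is changed, and the weight is degenerate.

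The antisymmetric matrices of rank $8$ form a manifold, whose tangent space consists of the forms that vanish on the four-dimensional kernel. Label the sites by the pairs $p<q$ in $\{1,2,3,4\}$. Choose a matrix whose kernel consists of the vectors with components $(u_p,u_q)$ at the site $pq$, where $u\in\mathbb C^4$. The six blocks $J$ restrict to the basis $du_p\wedge du_q$ of forms on this kernel. They are thus transversal to the manifold, and every nearby $L$ is brought to rank $8$ by suitable $t_i$.

On the other hand, a weight depending only on $|S|$ is a linear functional on the seven-dimensional space of binary sextics. Its full contraction is its value on the product of the six linear forms with coefficients $(a_i,b_i)$. If $k$ of these forms are distinct up to scale, degeneracy at them imposes $k+1$ independent linear conditions, while the forms depend on $k$ parameters. So the degenerate weights of this type fill a set of dimension at most six. This contradiction proves (e).

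&nbsp;

We turn to (II). Until its proof is complete, assume that $|V|$ is convex on $[s_0,\infty)$ and does not decay exponentially. Then $V$ has constant sign there and $|V|$ strictly decreases.

**(f)** *If $s^\alpha V(s)$ is unbounded at infinity for some $\alpha>0$, then $t^{-\gamma}$ is a scaling limit for some $0<\gamma\le\alpha$. Consequently $sV(s)\to0$ in all cases.*

Choose $R\to\infty$ at which $s^\alpha|V(s)|$ attains its maximum over $[s_0,R]$. By convexity, a subsequence gives a convex scaling limit with $1\le v(t)\le t^{-\alpha}$ on $(0,1]$. A diagonal argument shows that any limit of $v(\tau t)/v(\tau)$ as $\tau\to0$ is again a scaling limit. Hence $v(0+)=\infty$ by (e).

Pick $x\in(0,1/2)$ at which $v'(x)$ exists and is negative. Apply (c) to $g_{-x}$, $g_x$ and nine powers of the source function at $0$. A nonzero homogeneous component of the resulting relation is a polynomial relation between

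$$\frac{v(x+y)}{v(x-y)}=1+\frac{2v'(x)}{v(x)}\,y+o(y)\qquad\text{and}\qquad\frac{v(y)}{v(x-y)} .$$

Both are continuous for small $y>0$, and the second tends to infinity as $y\to0$. By Puiseux's theorem, $v(y)\sim{\rm const}\cdot y^{-\gamma}$ with $0<\gamma\le\alpha$. So $t^{-\gamma}$ is a scaling limit. By (d) this is impossible for $\alpha=3/2$, whence $V=O(s^{-3/2})$. This proves (f).

To pass from the tail to finite distances we use probes made of two or three sites. The idea is that the test (c) forbids a small cluster from responding independently to a distant field and to its gradient.

**(g)** *Let $k=2$ or $3$. Suppose that along a sequence $R\to\infty$, with some $s_R\ge0$,*

$$\frac{V(s_R+Rt)}{V(s_R+R)}\to\phi(t),\qquad R^{2/(k-1)}\,V(Rt)\to0\qquad\text{for all }t>0, \tag{15}$$

*where $\phi$ is finite and not constant. Let $Y$ be any set of $k$ real points with complex activities $\lambda_e$, and put $\ell(h)=\sum_{T\subset Y}B(T)h(T)\prod_{e\in T}\lambda_e$. Then*

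$$\ell(\zeta^{|T|})\equiv(1-\zeta)^k\qquad\text{implies}\qquad\mu:=\ell\Big(\sum_{e\in T}e\Big)=0. \tag{16}$$

Suppose that $\mu\ne0$. We first construct the probes. The coefficients of $\zeta,\dots,\zeta^k$ in $\ell(\zeta^{|T|})$ are homogeneous polynomials in the activities. Since $f>0$, their only common zero is the origin, so they define a finite, and hence open, map of $\mathbb C^k$. For any $c\in\mathbb C$ we can therefore choose activities tending to $\lambda_e$ whose functional $\ell^c$ satisfies

$$\ell^c(\zeta^{|T|})=(1-\zeta)^k+\frac cR\,\zeta(\zeta-1).$$

Thus $\ell^c(1)=0$, $\ell^c(|T|)=c/R$, and $\ell^c(|T|^d)=O(1/R)$ for $d<k$. The $j$th probe is the set $Ry_j+Y$, with $\ell_j=R\,\ell^{c_j}$. Since $\mu\neq0$ and $\ell(1)=0$, some site $e$ has $\ell(1_{e\notin T})\ne0$. Setting its activity in $\ell^{c_j}$ to zero and normalizing gives a bounded functional $\ell_j^0$.

Next we choose the sources. The function $\phi$ is convex, nonnegative and nonincreasing, and its slope is negative on some interval $(0,y_*)$. We take all $y_j$ in this interval. With $\epsilon_i=V(s_R+R)$, sources at $-(s_R+Rt)$ and at $s_R+Rt$ produce the limiting field profiles

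$$\psi(y)=\phi(t+y)\quad(t\ge0),\qquad\qquad\psi(y)=\phi(t-y)\quad(t\ge y_*).$$

The profile $\psi=1$ is also available. Since the decay is not exponential, there is $s\ge R$ with $|V'(s)|\le R^{-2}|V(s)|$, and we put the source at $-s$ with $\epsilon_i=V(s)$. Slopes of convex functions converge wherever their limit is differentiable. At such points $y_j$, in all three cases,

$$E_{ij}/\epsilon_i=|T_j|\,[\psi_i(y_j)+o(1)]+R^{-1}\sum_{e\in T_j}[e\,\psi_i'(y_j)+o(1)], \tag{17}$$

where $T_j$ is regarded as a subset of $Y$ and the first bracket does not depend on $T_j$.

We also need to control the interaction between probes. Let all $|y_j-y_l|$ exceed $2t_0$, where $0<t_0\le1$, and put $\epsilon=|V(t_0R)|$. By convexity, $|V'|$ and the total variation of $V'$ on $[3t_0R/2,\infty)$ are $O(\epsilon/R)$. Hence $V(R(y_j-y_l)+e-e')$ is $O(\epsilon)$, and its first differences in $e$ or $e'$ are $O(\epsilon/R)$. The modulus of its mixed second difference, integrated over the positions $y_j$, is $O(\epsilon/R^2)$. By Fatou's lemma, for almost all positions there is a subsequence along which all these second differences are $O(\epsilon/R^2)$.

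Along that subsequence, every line of a diagram is a bounded linear combination of products in which each end at a probe carries either $|T|$ or $1_{e\in T}/R$. Equation (15) lets us choose $\theta$ with $\epsilon/\theta^2\to0$ and $R\theta^{k-1}\to0$. In the counting after Eq. (11), a probe with $\ell_j/\theta$ and $d$ ends now contributes zero for $d=0$, $O(\theta^{d-1})$ for $1\le d<k$, and $O(R\theta^{d-1})=o(1)$ for $d\ge k$. The norms of the functionals are still bounded by a power of $1/\epsilon$. So Eqs. (12) and (13) hold again, and Eq. (17) gives the source functions

$$g=z\,[c\,\psi(y)+\mu\,\psi'(y)]. \tag{18}$$

By continuity, Eq. (13) extends to all probe positions, distinct or not, at which the profiles in use are differentiable.

Now restrict the probes to nine points of $(0,y_*)$ where $\phi$ is differentiable. This excludes only countably many values of $t$. Let $g_0$ and $g_1$ correspond to $\psi=1$ and $\psi=\phi$. At each of the nine points, $(g_0,g_1)$ ranges over a dense subset of $\mathbb C^2$. Every other $g$ is a linear combination of $g_0$ and $g_1$ there, and the coefficient of $g_1$ is $\psi'(y)/\phi'(y)$.

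These ratios separate the nine points. Suppose they all agreed at $y<y'$. Since $|\phi'|$ is nonincreasing, the profile $\phi(t-\cdot)$ with $y_*<t<y_*+y$ would force $\phi'(y)=\phi'(y')$. The profiles $\phi(t+\cdot)$ would then make $\phi'$ periodic almost everywhere on $(y,\infty)$. This gives $\phi\to-\infty$, contrary to $\phi\ge0$.

Products of the ratios therefore span all functions on the nine points. So there are nine products $h_\nu$ of source functions whose values at these points form an invertible matrix when $g_0=0$, $g_1=1$. The determinant of this matrix is a nonzero polynomial in $g_0,g_1$. No relation of the form required by (c) can then hold, and (g) is proved.

&nbsp;

Two-site clusters exclude tails that decay too fast. For $Y=\{0,s\}$ the premise of Eq. (16) reads $\lambda_0+\lambda_s=-2$, $f(s)\lambda_0\lambda_s=1$. It gives

$$\mu=s(\lambda_s+1)=\pm s\sqrt{1-1/f(s)}.$$

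As $f\not\equiv1$, the conditions (15) can never hold with $k=2$ and a nonconstant $\phi$.

It follows that $V$ cannot decay faster than every power. Suppose it did. Define $\sigma_j$ for large $j$ by $|V(\sigma_j)|=2^{-j}$, and put $r_j=\sigma_{j+1}-\sigma_j$. The $r_j$ are unbounded, since the decay is not exponential. Also $r_{j+1}<2r_j$ infinitely often, since $sV\to0$. Moving from a large $r_j$ to the first index where this inequality holds, we obtain a subsequence with both $r_j\to\infty$ and $r_{j+1}<2r_j$. Take $R=r_j$ and $s_R=\sigma_j$. The ratios in Eq. (15) are then convex, lie in $[0,2]$, equal $1$ at $t=1$, and are at most $1/2$ at $t=3$. A further subsequence satisfies Eq. (15) with $k=2$, a contradiction.

By (f), some $t^{-\gamma}$ with $\gamma>0$ is therefore a scaling limit along a sequence $R\to\infty$, and Eq. (15) holds with $k=3$, $s_R=0$. So Eq. (16) is valid for *every* three-point set. Write $\delta=\sqrt{-V(R)}$. No subsequence has $R\delta\to0$, for then Eq. (15) would hold with $k=2$. We may thus assume that $1/(R\delta)\to\tau\in\mathbb C$.

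Three-site clusters now determine $f$. Fix $s>0$ with $f(s)\ne1$. Apply Eq. (16) to the points $0,\,s,\,-R$ with activities $-u_1,\,-u_2,\,-(1+p)$. Put

$$F=1/f(R)=e^{-\delta^2},\qquad 1+\eta=f(R+s)/f(R).$$

By convexity $\eta\sim\gamma sV(R)/R$, so $\eta/\delta^3\to-\gamma s\tau$. The three equations in the premise of Eq. (16) are equivalent to

$$u_1+u_2=2-p,\qquad f(s)\,u_1u_2=\frac{F^2}{(1+\eta)(1+p)}, \tag{19}$$

$$p^3+3(F-1)p=\frac{F^3}{1+\eta}+2-3F+\eta(1+p)^2u_2. \tag{20}$$

Set $p=\delta b$. Since $f(s)\ne1$, Eq. (19) has a solution that is holomorphic in $b$ on any fixed disc once $R$ is large. It satisfies $u_2-1\to\sigma$ and $u_1-1\to-\sigma$, where $\sigma^2=1-1/f(s)$. Divided by $\delta^3$, Eq. (20) converges locally uniformly to

$$b^3-3b+\gamma\omega=0,\qquad\omega=s\tau\sigma. \tag{21}$$

By Hurwitz's theorem, every root of this cubic is a limit of exact solutions.

For these solutions $\ell(1)=0$, so $\mu=R\,\ell(1_{-R\notin T})-s\,\ell(1_{s\notin T})$. The two terms are

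$$\ell(1_{-R\notin T})=1-u_1-u_2+f(s)u_1u_2=\delta^2\,[b^2-2+o(1)],$$

$$\ell(1_{s\notin T})=(u_1-1)p+O(\delta^2)=-\delta\,[\sigma b+o(1)].$$

Dividing $\mu=0$ by $R\delta^2$ shows that every root of Eq. (21) also satisfies

$$b^2+\omega b-2=0. \tag{22}$$

The cubic must then have a multiple root, which can only be $b=\pm1$. Equation (22) gives $\omega^2=1$. Hence $\tau\ne0$ and

$$1/f(s)=1+A/s^2,\qquad A=-\tau^{-2}\ne0 .$$

This holds on the nonempty open set where $f\ne1$. By the formula and continuity, that set is also closed in $(0,\infty)$, so it is the whole half-line. Positivity of $f$ at small $s$ requires $A>0$. We have arrived at Eq. (5), and (II) is proved.

&nbsp;

Part (III) now follows by two classical steps. One moves a particle to infinity to reach the grand canonical ensemble [6,16], and then uses Ginibre's inequality [17]. By (II), $V=O(s^{-2})$. Thus $D=\int(1-f)\,ds$ is finite, and $\Pi(x,\xi)=\prod_{y\in\xi}f(x-y)$ almost surely lies in $(0,1]$ for $x\notin\xi$.

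Translation-invariant events agree almost surely with events determined outside any bounded interval. So the ergodic components obey the same conditional laws. Since the variance is at least the average of their variances, it suffices to treat one component, of density $\bar\rho>0$.

For $H\ge0$, Eq. (4) gives

$$\Big\langle\sum_{x\in\xi}\int dy\;\Pi(y,\xi\setminus x)\,H(x,y,\xi\setminus x)\Big\rangle=\Big\langle\sum_{y\in\xi}\int dx\;\Pi(x,\xi\setminus y)\,H(x,y,\xi\setminus y)\Big\rangle .$$

Take $H(x,y,\xi)=h(x,\xi)\,1_{n<y<2n}/n$, with $h$ bounded, local in $\xi$ and compactly supported in $x$. As $n\to\infty$, the ergodic theorem and $f\to1$ yield

$$\Big\langle\sum_{x\in\xi}h(x,\xi\setminus x)\Big\rangle=\lambda\Big\langle\int h(x,\xi)\,\Pi(x,\xi)\,dx\Big\rangle,\qquad\lambda=\frac{\bar\rho}{\langle\Pi(0,\xi)\rangle}. \tag{23}$$

This extends to all integrable $h$ by a monotone class argument.

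Let $Z=N-\lambda\int_I\Pi(x,\xi)\,dx$. Equation (23) gives

$$\langle ZQ\rangle=\lambda\Big\langle\int_I\Pi(x,\xi)\,[Q(\xi\cup x)-Q(\xi)]\,dx\Big\rangle$$

for $Q=1,N,Z$. Adding a level in $I$ raises $Z$ by at most $1+\lambda D$. Hence $\langle Z\rangle=0$, $\langle ZN\rangle=\langle N\rangle$ and $\langle Z^2\rangle\le(1+\lambda D)\langle N\rangle$. The Cauchy–Schwarz inequality gives $\langle(\delta N)^2\rangle\ge\langle N\rangle/(1+\lambda D)$, which proves Eq. (6).

&nbsp;

We conclude with the scope of these results. They concern exact factorization and make no assumption, and no prediction, about the Anderson Hamiltonian itself. They show that the test proposed in Ref. [2] works in the opposite direction: finding that all the critical correlation functions factorize would rule out the gas (2) with $\gamma<1$. Two questions remain open. One is whether convexity can be dropped from (II). The other is to list the factorizable gases with exponentially decaying interaction. By (II), any factorizable gas with a convex decaying tail and with orthogonal or symplectic level repulsion must be among them.

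&nbsp;

[1] F. J. Dyson, J. Math. Phys. **3**, 140 (1962); Commun. Math. Phys. **19**, 235 (1970); M. L. Mehta, *Random Matrices* (Academic Press, 1991).

[2] V. E. Kravtsov, I. V. Lerner, B. L. Altshuler and A. G. Aronov, Phys. Rev. Lett. **72**, 888 (1994).

[3] V. E. Kravtsov and I. V. Lerner, J. Phys. A **28**, 3623 (1995).

[4] A. G. Aronov and A. D. Mirlin, Phys. Rev. B **51**, 6131 (1995); J. T. Chalker, V. E. Kravtsov and I. V. Lerner, JETP Lett. **64**, 386 (1996); F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[5] J. Boursier, arXiv:2112.05881; see also arXiv:2209.00396.

[6] D. Dereudre and T. Vasseur, arXiv:2104.09408.

[7] A. Soshnikov, Russ. Math. Surv. **55**, 923 (2000).

[8] M. Gaudin, Nucl. Phys. **85**, 545 (1966).

[9] H.-O. Georgii and H. J. Yoo, J. Stat. Phys. **118**, 55 (2005); H. J. Yoo, arXiv:math-ph/0503048.

[10] S. Torquato, A. Scardicchio and C. E. Zachary, J. Stat. Mech. P11019 (2008).

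[11] *Determinantal and Pfaffian representations of $p$-adic eigenvalue correlations*, arXiv:2612.49314.

[12] P. J. Forrester, Phys. Lett. A **173**, 355 (1993).

[13] O. Holtz and B. Sturmfels, J. Algebra **316**, 634 (2007).

[14] J. von zur Gathen, Linear Algebra Appl. **96**, 87 (1987).

[15] I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants* (Birkhäuser, 1994), Ch. 14.

[16] H.-O. Georgii, *Canonical Gibbs Measures*, Lecture Notes in Mathematics 760 (Springer, 1979).

[17] J. Ginibre, Phys. Lett. A **24**, 223 (1967); see also D. Dereudre and D. Flimmel, J. Appl. Probab. **61**, 1380 (2024).
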